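# Convergence exponent 3/2 for a least-squares-based three-term conjugate gradient method with accurate line searches in two variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient (CG) methods LSTT+ and MLSTT+ of Tang, Li and Cui differ only in one vector. We ask how this vector affects the rate of convergence in two variables when the line searches are exact or asymptotically exact. Let $\kappa$ be the condition number of the Hessian at the minimizer. For $1<\kappa<3+2\sqrt2$, we classify all runs of MLSTT+ on quadratics with exact line searches. For almost every starting point and initial descent direction, $\|g_k\|=\exp(-\Theta(k^{3/2}))$, with explicit bounds on the constant. For the same $\kappa$, this rate also holds for uniformly convex $C^3$ functions whose third derivative at the minimizer is nonzero, from all sufficiently close starting points on all but finitely many rays. For every $\kappa>1$, the rate $\exp(-k^{3/2+o(1)})$ holds on quadratics with exact line searches for a set of initial data of positive measure. In these settings LSTT+ terminates or converges three-step quadratically.

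**MSC:** 90C30; 65K05; 37N40

**Keywords:** Three-term conjugate gradient method; Least-squares technique; Superlinear convergence; Loss of conjugacy; Heteroclinic cycle

## 1 Introduction

We are concerned with minimizing a smooth function $f$ on $\mathbb R^n$, with gradient $g$. A CG method computes $x_{k+1}=x_k+\alpha_kd_k$, normally with $d_0=-g_0$. Write $g_k=g(x_k)$ and $y_{k-1}=g_k-g_{k-1}$. The direction of the method MLSTT+ of Tang, Li and Cui [1] is

$$d_k=\begin{cases}-g_k+\beta_kd_{k-1}-\theta_kz_{k-1},&\text{if }\beta_k>0,\\-g_k,&\text{otherwise,}\end{cases}\tag{1}$$

where

$$\beta_k=\frac{g_k^Tz_{k-1}}{d_{k-1}^Ty_{k-1}}-\frac{g_k^Td_{k-1}}{\|d_{k-1}\|^2},\qquad \theta_k=\frac{g_k^Td_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad z_{k-1}=g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}.\tag{2}$$

The second term of $\beta_k$ comes from a least-squares fit. The vector $z_{k-1}$ is due to Wei, Yao and Liu [2]; see also [3]. Putting $y_{k-1}$ in its place gives LSTT+. Both methods are proved in [1] to converge globally under the Wolfe–Powell conditions

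$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad 0<\delta<\sigma<1.\tag{3}$$

MLSTT+ performed better in the experiments of [1], but no rate is given there.

Rates of the classical CG methods with exact line searches have long been studied. Cohen [4] proved $n$-step quadratic convergence with periodic restarts, and Crowder and Wolfe [5] showed that convergence can be merely linear without them. Powell [6] proved that on a convex quadratic, from an arbitrary downhill direction, the classical method either terminates or converges only linearly. He also showed that the Fletcher–Reeves method can be arbitrarily slow on a quadratic in two variables [7]. Worst-case linear bounds are obtained in [8]. For methods built on $z_{k-1}$, we know of no superlinear rate without periodic restarts.

The vector $z_{k-1}$ lacks a property of $y_{k-1}$: it does not restore conjugacy in one step once conjugacy has been lost. This raises the question of the present paper. *Does MLSTT+ recover by itself, and what rate results?* In two variables, the answer is a rate that is neither linear nor multi-step quadratic. Let $\kappa$ be the condition number of the Hessian at the minimizer.

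- On quadratics with $1<\kappa<3+2\sqrt2$ and exact line searches, we classify all runs. Almost all satisfy $-\log\|g_k\|\asymp k^{3/2}$ (Theorem 1). Thus Powell's alternative fails for MLSTT+.
- For the same $\kappa$, uniformly convex $C^3$ functions and asymptotically exact line searches, MLSTT+ converges superlinearly from every nearby starting point. If the third derivative at the minimizer is nonzero, the typical rate is again $-\log\|g_k\|\asymp k^{3/2}$ (Theorem 2).
- On quadratics with any $\kappa>1$ and exact line searches, the exponent $3/2$ holds, up to logarithmic factors, on a set of initial data of positive measure. One inexact Wolfe–Powell step is enough to produce it (Theorem 3).

The mechanism is as follows. A defect $I$ measures the loss of conjugacy, and two steps reduce the gradient by a factor of order $|I|$. The directions follow a heteroclinic cycle. One circuit takes about $\log(1/|I|)$ steps, up to a constant, but typically reduces $|I|$ only by a bounded factor. Hence $\log(1/|I_k|)$ grows like $\sqrt k$.

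The study of a line-search method through its normalized directions goes back to Akaike [9]. Li and Wang [10] recently used it to classify cyclic steepest descent for two eigenvalues, where the typical rate is doubly exponential. We also use the idea of the separatrix map [11], LaSalle's invariance principle [12], and a variant of the argument behind Poincaré's recurrence theorem.

Section 2 reduces the method to a map of a cylinder. Section 3 treats quadratics with $\kappa<3+2\sqrt2$. Section 4 gives the two extensions, and Sect. 5 concludes.

## 2 Reduction of MLSTT+ to a map of the cylinder

Translations, rotations and positive scalings of $f$ do not affect the methods, so we may normalize the Hessian.

**Assumption 1** The function $f:\mathbb R^2\to\mathbb R$ is uniformly convex and of class $C^3$. Its minimizer is $0$, and $A=\nabla^2f(0)=\operatorname{diag}(1,\kappa)$ with $\kappa>1$.

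**Assumption 2** The steps satisfy $\alpha_k>0$, $f(x_{k+1})\le f(x_k)$ and
$$|g_{k+1}^Td_k|\le\omega(\|g_k\|)\,\|g_{k+1}\|\,\|d_k\|,$$
where $\omega$ is a fixed function with $\omega(r)=o(r)$ as $r\to0$.

Under these assumptions, if $g_k$ is small, then $\|x_k\|\asymp\|g_k\|$ and $\|g_j\|=O(\|g_k\|)$ for all $j\ge k$. Here $\asymp$ means that the ratio lies between two positive constants. The letter $C$ denotes varying constants.

An *exact quadratic run* is one with $f=\frac12x^TAx$, exact line searches and an arbitrary descent direction $d_0$. This is the setting of [6]. It describes the tail of any run on a quadratic that has only finitely many inexact steps.

For $u=(\cos\psi,\sin\psi)$ and $v=(-\sin\psi,\cos\psi)$, we have
$$Au=R(u+tv),\qquad R=\cos^2\psi+\kappa\sin^2\psi,\qquad t=\frac{(\kappa-1)\sin\psi\cos\psi}{R}.$$
With $\xi=\log(\sqrt\kappa\,|\tan\psi|)$,
$$|t|=\tau(\xi):=\frac{T}{\cosh\xi},\qquad T=\frac{\kappa-1}{2\sqrt\kappa}.$$
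Note that $T<1$ exactly when $\kappa<3+2\sqrt2$. Put $h=\log\kappa$.

For a descent direction $d=\|d\|u$, write $g=-a(u-pv)$ with $a>0$. We call $w=(\psi\bmod\pi,\,p)$ the *state*. Define
$$q=p+t,\qquad s=\frac p{\sqrt{1+p^2}},\qquad c=s\operatorname{sgn}q,\qquad\rho=\frac{|q|}{\sqrt{1+p^2}},\qquad I=Rpq,$$
and the locally Lipschitz map
$$\Phi(\psi,p)=\Big(\psi+\frac\pi2+\arctan p',\ p'\Big),\qquad p'=q-|q|s=(1-c)q.\tag{4}$$
Primes denote values at $\Phi(w)$, and a subscript $k$ denotes the value at the $k$th state $w_k$.

**Lemma 1** *Suppose that Assumptions 1 and 2 hold, that $p_k$ lies in a fixed bounded set, and that $g_k\ne0$ is small. Then MLSTT+ satisfies*
$$\frac{\|g_{k+1}\|}{\|g_k\|}=\rho_k+O(\|g_k\|),\qquad w_{k+1}=\Phi(w_k)+O(\|g_k\|),$$
*the second relation provided $g_{k+1}\neq0$. In an exact quadratic run, both hold at every step without error terms.*

*Proof* Drop the index $k$, write $+$ for $k+1$, and put $\omega=\omega(\|g\|)$. Let $\bar A=A+O(\|g\|)$ be the mean Hessian along the step, and define $\bar t=t+O(\|g\|)$ by $\bar Au\parallel u+\bar tv$. With $b=g_+^Tu$, we have $|b|\le\omega\|g_+\|$ and
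$$y=(a+b)(u+\bar tv),\qquad g_+=bu+a\bar qv,\qquad \bar q=p+(1+b/a)\bar t=q+O(\|g\|).$$
Thus $\|g_+\|=a|\bar q|(1+O(\omega))$. Since $\|g\|=a\sqrt{1+p^2}$, the first relation follows.

The cosine of the angle between $g_+$ and $g$ is $s\operatorname{sgn}\bar q+O(\omega)$. Therefore
$$\frac{g_+^Tz}{u^Ty}=\|g_+\|\big(|\bar q|-\bar qs+O(\omega)\big).$$
This quantity is nonnegative. If the restart in (1) occurs, it is at most $b$, and hence is $O(\omega\|g_+\|)$. The least-squares term $bu$ and the third term $bz/(a+b)$ are also $O(\omega\|g_+\|)$, because $\|z\|\le2\|g_+\|$. So in both cases of (1),
$$\operatorname{sgn}(\bar q)\frac{d_+}{\|g_+\|}=-v+(\bar q-|\bar q|s)u+O(\omega),\qquad \operatorname{sgn}(\bar q)\frac{g_+}{\|g_+\|}=v+O(\omega).\tag{5}$$
This gives the second relation. In an exact quadratic run, $\bar A=A$ and $b=0$, so all error terms vanish. ∎

The next lemma contains the identity on which the paper rests.

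**Lemma 2** *We have*
$$q'=(1-\rho)\frac R{R'}\,p,\qquad I'=mI,\quad\text{where } m=(1-c)(1-\rho).\tag{6}$$
*For $q\ne0$,*
$$\det D\Phi=\frac{\partial p'}{\partial p}=(1-c)\big(1-\rho(1+c)\big).\tag{7}$$
*Under $\Phi$, preimages of countable sets are countable, and preimages of null sets are null.*

*Proof* Let $\vartheta=\arctan p'$. Then $u'=\cos\vartheta\,(v-p'u)$ and $p'u'+v'=-u/\cos\vartheta$. Hence
$$R'q'=u'^TA(p'u'+v')=-(v-p'u)^TAu=R(p'-t)=Rp(1-\rho).$$
Multiplying by $p'=(1-c)q$ gives $I'=mI$.

The map $\Phi$ is $(\psi,p)\mapsto(\psi,p')$ followed by a shear, and differentiation gives (7). For fixed $\psi$, the function $p\mapsto p'$ is analytic and nonconstant on each of the half-lines $q>0$ and $q<0$. So every point has at most countably many preimages, and (7) vanishes only on a null set. ∎

The set $\Gamma=\{I=0\}$ consists of two closed curves. On $\Gamma_0=\{p=0\}$ the direction is that of steepest descent, and on $\Gamma_1=\{q=0\}$ it points at the minimizer. They cross at $O_0=(0,0)$ and $O_1=(\pi/2,0)$. Each of the four remaining arcs is parametrized by $\xi\in\mathbb R$. Since $|I|\ge|p|(|p|-T)$, states with small $|I|$ are close to $\Gamma$.

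The map $\Phi$ sends $\Gamma_0$ onto $\Gamma_1$ with $u'\perp Au$, so that $\xi'=-\xi$. It sends $\Gamma_1$ onto $\Gamma_0$ with $u'\perp u$, so that $\xi'=h-\xi$. Thus $\Phi|_\Gamma$ is a homeomorphism which exchanges $O_0$ and $O_1$, and $\Phi^2$ shifts $\xi$ by $h$ on $\Gamma_0$.

On $\{\pm I>0\}$, the multiplier $m$ agrees with the continuous function $m_\pm=(1\mp|s|)(1-\rho)$. Moreover,
$$m_\pm=1-\tau\ \text{ on }\Gamma_0,\qquad m_\pm=1\mp\frac{\tau}{\sqrt{1+\tau^2}}\ \text{ on }\Gamma_1.\tag{8}$$

## 3 Rate analysis for quadratic functions

For $T<1$, summing $-\log m_\pm$ over a full orbit in $\Gamma\setminus\{O_0,O_1\}$ gives
$$F_\pm(\xi)=-\sum_{j\in\mathbb Z}\log\Big[(1-\tau_j)\Big(1\mp\frac{\tau_j}{\sqrt{1+\tau_j^2}}\Big)\Big],\qquad\tau_j=\tau(\xi+jh).$$
Both functions are continuous and $h$-periodic. They are positive because each bracket is less than $1-\tau_j^2$. We say that a run obeys the *three-halves law* if it is infinite and, for one choice of the sign,
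$$\frac{\sqrt{h\min F_\pm}}3\le\liminf_{k\to\infty}\frac{-\log\|g_k\|}{k^{3/2}}\le\limsup_{k\to\infty}\frac{-\log\|g_k\|}{k^{3/2}}\le\frac{\sqrt{h\max F_\pm}}3.\tag{9}$$

Put $\ell=-\log|I|$. The following lemma converts $I_k\to0$ into a rate.

**Lemma 3** *Consider an infinite run of MLSTT+ with $I_k\ne0$ for all large $k$ and $I_k\to0$.*

*(a) Let $T<1$. If the run is an exact quadratic run, or if Assumptions 1 and 2 hold and $\|g_k\|=O(I_k^2)$, then it obeys the three-halves law.*

*(b) Let $\kappa>1$ be arbitrary. If the run is an exact quadratic run and $|1-\rho_k|\ge\ell_k^{-4}$ for all large $k$, then $\ell_k^2=O(k\log k)$ and*
$$-\log\|g_k\|=\frac12\sum_{j\le k}\ell_j+O(k).\tag{10}$$

*Proof* The states approach $\Gamma$, and $w_{k+1}=\Phi(w_k)+O(I_k^2)$ by Lemma 1. In case (a), $\rho\le T<1$ on $\Gamma$, so $m$ is bounded below by a positive constant near $\Gamma$. Since $I_{k+1}=(m_k+o(1))I_k$, the sign of $I_k$ is eventually constant. This is the sign in (9).

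Let $P=\sqrt R\,p$, $Q=\sqrt R\,q$ and $r=\max\{|P|,|Q|\}$. The function $r$ vanishes only at $O_0$ and $O_1$, where $(P,Q)$ are local coordinates. Set $(X,Y)=(|Q|,|P|)$ near $O_0$ and $(X,Y)=(|P|,|Q|)$ near $O_1$, so that $XY=|I|$. By (4) and (6),
$$P'=(1-c)\sqrt{R'/R}\;Q,\qquad Q'=(1-\rho)\sqrt{R/R'}\;P.$$
Hence there is $\eta_0>0$ such that, for $r\le\eta_0$,
$$X'=e^{h/2+O(r)}X,\qquad Y'=e^{-h/2+O(r)}Y,\tag{11}$$
with the $O(r)$ terms at most $h/4$ in modulus. For large $k$ the same relations connect $w_k$ and $w_{k+1}$, since the extra error is $O(X^2Y^2)$.

Fix a small $\eta>0$, and call $k$ *quiet* if $r_k\le\eta$. All indices below are large. The constants in $O(\eta)$ do not depend on $\eta$.

*Quiet stretches.* Suppose that $k$ is quiet and $k-1$ is not. The only points of $\Gamma$ mapped to crossings are crossings. So, by compactness, $r_{k-1}\le\eta_0$ if $\eta$ is small. By (11), $X_{k-1}\le\eta<Y_{k-1}$, and therefore $\eta/\kappa\le Y_k\le\eta$.

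During the stretch, $X$ increases and $Y$ decreases geometrically. So the stretch has a last index $l$, and $\eta/\kappa\le X_l\le\eta$. Also $\sum_{j=k}^lr_j=O(\eta)$. Multiplying the relations (11) and using $X_k=|I_k|/Y_k$, we obtain
$$\ell_j=\ell_k+O(\eta)\quad(k\le j\le l),\qquad l-k=\frac{2\ell_k}h+O(\log(1/\eta)).\tag{12}$$

*Passage to the next quiet stretch.* There is $N=N(\eta)$ such that $\Phi^N$ maps $\Gamma\cap\{r\ge\eta/(2\kappa)\}$ into $\{r<\eta/2\}$. Let $w\in\Gamma$ be nearest to $w_l$. By uniform continuity, $w_{l+j}=\Phi^j(w)+o(1)$ for $0\le j\le N$. Thus the next quiet index $\hat k$ is at most $l+N$. The same argument, applied to any non-quiet index, shows that quiet indices exist.

In case (b), each step changes $\ell$ by $O(\log\ell)$, so $\ell_{\hat k}-\ell_l=O(\log\ell_l)$. In case (a),
$$\ell_{\hat k}-\ell_l=-\sum_{0\le j<\hat k-l}\log m_\pm(\Phi^jw)+o(1).$$
At $w$ we have $Y=0$ and $X\le2\eta$. At $\Phi^{\hat k-l}w$ we have $X=0$ and $Y\le2\eta$. By (11), the remaining terms of the full orbit of $w$ in $\Gamma$ sum to $O(\eta)$. Hence $\ell_{\hat k}-\ell_l=F_\pm(\xi)+O(\eta)$ for some $\xi$.

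*Summation.* Let $k_i$ be the first index of the $i$th quiet stretch, and put $\Lambda_i=\ell_{k_i}$. Then $\Lambda_i\to\infty$ and $k_{i+1}-k_i=(2/h+o(1))\Lambda_i$. In both cases $\Lambda_{i+1}/\Lambda_i\to1$, so
$$\frac{\Lambda_{i+1}^2-\Lambda_i^2}{k_{i+1}-k_i}=(h+o(1))(\Lambda_{i+1}-\Lambda_i).$$
In case (b), the right side is $O(\log\Lambda_i)=O(\log k_{i+1})$. Summing over $i$ gives $\ell_k^2=O(k\log k)$. In case (a), summing over $i$ and then letting $\eta\to0$ gives
$$h\min F_\pm\le\liminf\ell_k^2/k\le\limsup\ell_k^2/k\le h\max F_\pm.\tag{13}$$

Finally, $|I_k|=O(\rho_k)$, so the errors in Lemma 1 are negligible relative to $\rho_k$. Thus $\|g_{k+1}\|/\|g_k\|\asymp\rho_k$. By (4), $|p_k|\asymp\rho_{k-1}$, so $|I_k|\asymp\rho_{k-1}\rho_k$. Taking logarithms and summing gives (10) in both cases. Now (10) and (13) imply (9). ∎

To prove that $I_k\to0$, we use the locally Lipschitz function
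$$V=\begin{cases}I,&I\ge0,\\|I|\,e^{\operatorname{arsinh}|p|},&I<0.\end{cases}$$
Let $\rho_*$ be the unique root in $(0,\frac12)$ of
$$\frac{1+\rho_*}{(1-\rho_*)(1-2\rho_*)}=\kappa.\tag{14}$$

**Lemma 4** *Let $T<1$.*

*(a) If $I<0$, then $\rho<1$. If $\rho\le1$, then $V'\le V$.*

*(b) There is exactly one forward orbit, as a set, on which $\rho\le1$ and $V$ is a positive constant. It is a repelling cycle $Z$ of period two, and $\rho=\rho_*$ on $Z$.*

*Proof* (a) If $I<0$, then $p$ and $q$ have opposite signs, so $\rho\le|q|=|t|-|p|<1$. If $I>0$ and $\rho\le1$, then $0\le m<1$. The case $I=0$ is trivial.

For $I<0$, write $|p|=\sinh\lambda$ and $|p'|=\sinh(\lambda+\Delta)$. Since $c=-\tanh\lambda$,
$$m=1+\tanh\lambda-\frac{\sinh(\lambda+\Delta)}{\cosh\lambda}=e^{-\Delta}-(1+\tanh\lambda)(\cosh\Delta-1).$$
As $m>0$, it follows that
$$\frac{V'}V=me^\Delta=1-\frac{1+\tanh\lambda}2\,(e^\Delta-1)^2\le1.$$

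(b) On such an orbit, $I<0$ and $|p'|=|p|$. Since $p'$ has the sign of $q$, we get $p'=-p$. By (4), the orbit has period two. The quantities $|q|=|p|/(1+|s|)$, $I$, and hence $R$ agree at its two points, while $t=q-p$ changes sign. Thus $\psi'=-\psi$.

At the point with $p<0$, write $p=-\tan\varphi$ and $\varsigma=\sin\varphi$, where $0<\varphi<\pi/2$. Here $t>0$, so (4) gives $\psi=\pi/4-\varphi/2$. With $\gamma=(\kappa-1)/(\kappa+1)$,
$$t=\frac{\gamma\sin2\psi}{1-\gamma\cos2\psi}=\frac{\gamma\cos\varphi}{1-\gamma\varsigma}.$$
The equation $p'=-p$ reads $(1+\varsigma)(t-\tan\varphi)=\tan\varphi$, which simplifies to
$$\gamma=\frac{\varsigma(2+\varsigma)}{1+\varsigma+\varsigma^2}.$$
The right side increases from $0$ to $1$ on $[0,1]$, so there is exactly one solution. It does give a cycle, because $\Phi$ commutes with $w\mapsto-w$. On this cycle $\rho=\varsigma/(1+\varsigma)$, and substitution gives (14).

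By the same symmetry, $D\Phi$ is the same at both points. We have
$$\frac{dt}{d\psi}=\frac{2\gamma(\varsigma-\gamma)}{(1-\gamma\varsigma)^2}=-\frac{2\varsigma^2(2+\varsigma)}{(1+\varsigma)^2(1-\varsigma^2)}.$$
By (4) and (7), $\det D\Phi=1+\varsigma^2$ and
$$\operatorname{tr}D\Phi=2+\varsigma^2+(1-\varsigma^2)(1+\varsigma)\frac{dt}{d\psi}=2-\frac{\varsigma^2(3+\varsigma)}{1+\varsigma}\in(0,2).$$
So the eigenvalues are nonreal and have modulus $\sqrt{1+\varsigma^2}>1$. ∎

We can now classify all runs.

**Theorem 1** *Let $1<\kappa<3+2\sqrt2$. Every exact quadratic run of MLSTT+ has exactly one of the following properties:*

1. *it reaches the minimizer in finitely many steps;*
2. *$\|g_{k+1}\|=\rho_*\|g_k\|$ for all large $k$, with $\rho_*$ given by (14);*
3. *it obeys the three-halves law (9).*

*The second case occurs for at most countably many initial states. The third occurs for almost every pair $(x_0,d_0)$ with $g_0^Td_0<0$.*

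*Proof* If some $I_k=0$, then $q_k=0$ or $q_{k+1}=0$, and the run terminates. Otherwise the run is infinite. If $I_k>0$ for all $k$, then $\rho_k<1$ for all $k$ by (6). If some $I_k<0$, then $I_j<0$ and $\rho_j<1$ for all $j\ge k$, by Lemma 4(a) and (6).

Thus $V_k$ is eventually nonincreasing, and the orbit is bounded. Its limit set is forward invariant, $V$ is constant on it, and $\rho\le1$ there. By Lemma 4(b), either $I_k\to0$ or the orbit converges to $Z$. In the former case Lemma 3(a) applies. In the latter the orbit lands on $Z$, because $Z$ is repelling.

By Lemma 2, $\bigcup_k\Phi^{-k}Z$ is countable and $\bigcup_k\Phi^{-k}\Gamma$ is null. The map $(x_0,d_0)\mapsto w_0$ is a submersion, so the last assertion follows. ∎

## 4 Two extensions

### 4.1 Uniformly convex functions

We return to the standard start $d_0=-g_0$, and set $g_j=0$ after termination. The nonquadratic part of $f$ now causes the initial loss of conjugacy. For comparison, we first record that LSTT+ behaves like the classical methods.

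**Lemma 5** *Under Assumptions 1 and 2, if $x_0$ is close to $0$, then LSTT+ satisfies $\|g_{k+3}\|\le C\|g_k\|^2$ for all $k$. In an exact quadratic run of LSTT+, $g_3=0$.*

*Proof* Repeat the proof of Lemma 1 with $y$ in place of $z$. Now $g_+^Ty/u^Ty=\|g_+\|(\bar t\operatorname{sgn}\bar q+O(\omega))$. So either there is a restart and $p_+=0$, or
$$d_+\parallel v-tu+O(\|g\|),\qquad p_+=t+O(\|g\|),\qquad q_+=O(\|g\|).$$
In particular $|p_k|\le T+1$ throughout. If $p=0$, a restart requires $\bar t=O(\omega)$, so the displayed relations hold in any case. Thus $q_{k+1}$ or $q_{k+2}$ is $O(\|g_k\|)$, and the first relation of Lemma 1 completes the proof. In an exact quadratic run all error terms vanish. ∎

For MLSTT+, (6) gives $\rho\rho'\le|qq'|=O(|I|)$ near $\Gamma$. So by Lemma 1, whenever $I_k$ and $g_k$ are small,
$$\|g_{k+2}\|\le C(|I_k|+\|g_k\|)\|g_k\|.\tag{15}$$

**Lemma 6** *Let Assumptions 1 and 2 hold with $T<1$. There is $\varepsilon>0$ such that a run of MLSTT+ obeys the three-halves law if, for some $n$, we have $0<|I_n|\le\varepsilon$ and $\|g_n\|\le\varepsilon|I_n|$.*

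*Proof* Near $\Gamma$ we have $\rho\le(1+T)/2$, and $m$ is bounded below by a positive constant. By Lemmas 1, 2 and 4 and by (15), there are $\nu\in(0,1)$ and $\varepsilon_1>0$ such that the conditions
$$0<|I_j|\le\varepsilon_1,\qquad\|g_j\|\le\varepsilon_1|I_j|\tag{16}$$
imply
$$0<\|g_{j+1}\|\le\|g_j\|,\quad\|g_{j+2}\|\le\nu^6\|g_j\|,\quad|I_{j+1}|\ge\nu|I_j|,\quad V_{j+1}\le V_j+C\|g_j\|.$$
We also take $\varepsilon_1$ smaller than the value of $|I|$ on $Z$.

If (16) holds for $n\le j\le k$, then for $n\le j\le k+1$,
$$\|g_j\|\le\nu^{3(j-n-1)}\|g_n\|,\qquad\nu^{j-n}|I_n|\le|I_j|\le V_j\le C\varepsilon.$$
For small $\varepsilon$ this gives (16) at $k+1$. So these estimates hold for all $j\ge n$, and $\|g_k\|=O(I_k^2)$.

Since $\sum\|g_k\|<\infty$, the sequence $V_k$ converges. The limit set of $(w_k)$ is forward invariant under $\Phi$, lies in $\{\rho\le1\}$, and is disjoint from $Z$. Lemma 4(b) gives $I_k\to0$, and Lemma 3(a) applies. ∎

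**Theorem 2** *Let Assumptions 1 and 2 hold with $1<\kappa<3+2\sqrt2$, and let $d_0=-g_0$.*

*(a) For every $x_0$ sufficiently close to $0$, the run of MLSTT+ either obeys the three-halves law or satisfies $\|g_{k+2}\|\le C\|g_k\|^2$ for all $k$.*

*(b) Suppose that $D^3f(0)\ne0$. For all but finitely many unit vectors $\zeta$, the run from $x_0=\varrho\zeta$ obeys the three-halves law for all sufficiently small $\varrho>0$.*

*Proof* (a) Take $\varepsilon$ from Lemma 6. If there is no index with $0<\|g_n\|\le\varepsilon|I_n|$, then (15) gives the quadratic estimate. Otherwise let $n$ be the first such index. Since $I_0=0$, we have $n\ge1$ and $|I_{n-1}|<\|g_{n-1}\|/\varepsilon$. By Lemmas 1 and 2, $|I_n|=O(\|g_0\|/\varepsilon)$. This is at most $\varepsilon$ when $x_0$ is small, so Lemma 6 applies.

(b) Let $\perp$ denote rotation by $\pi/2$, and put $\Pi(\zeta)=D^3f(0)[\zeta,A\zeta,(A^2\zeta)^\perp]$. In terms of the third partial derivatives at $0$,
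$$\Pi=f_{112}\zeta_1^3+\big((1+\kappa)f_{122}-\kappa^2f_{111}\big)\zeta_1^2\zeta_2+\big(\kappa f_{222}-\kappa^2(1+\kappa)f_{112}\big)\zeta_1\zeta_2^2-\kappa^3f_{122}\zeta_2^3.$$
This form vanishes identically only if $D^3f(0)=0$. Hence $\zeta_1\zeta_2\Pi(\zeta)\ne0$ for all but finitely many unit vectors. Fix such a $\zeta$, and let $\varrho\to0$.

By Lemma 1, $\|g_1\|\asymp\varrho$ and $q_1=O(\varrho)$. Thus $g_2$ and $x_2$ are $O(\varrho^2)$, and $\|x_2-x_1\|\asymp\varrho$. Up to sign, $u_0$ and $u_1$ tend to the directions of $A\zeta$ and $(A^2\zeta)^\perp$. The mean Hessians along the first two steps satisfy
$$\bar A_1-\bar A_0=\tfrac12D^3f(0)[x_2-x_0]+o(\varrho)=-\tfrac\varrho2D^3f(0)[\zeta]+o(\varrho).$$
By (5) with $p=0$, we have $u_0^T\bar A_0u_1=o(\varrho)$. By Assumption 2, $g_1^Tu_0=o(\varrho^2)$. Since $g_2=g_1+\|x_2-x_1\|\bar A_1u_1$, we obtain
$$g_2^Tu_0=-\tfrac\varrho2\|x_2-x_1\|\,D^3f(0)[\zeta,u_0,u_1]+o(\varrho^2).$$
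Hence $\|g_2\|\asymp\varrho^2$.

At the step $k=1$ we therefore have $|\bar q|\asymp\|g_2\|/\|g_1\|\asymp\varrho$, and (5) gives $|p_2|\asymp\varrho$. Up to sign, $u_2$ tends to the direction of $A^2\zeta$, which is not an eigenvector. So $|q_2|\asymp1$ and $|I_2|\asymp\varrho$. Lemma 6 now applies with $n=2$. ∎

### 4.2 Arbitrary condition numbers

When $T>1$, the multiplier can exceed $1$ in modulus along $\Gamma$, and Lemma 4 is no longer available. We replace it by a measure that is almost invariant near $\Gamma$. The key fact is that, for every $\kappa$, more mass flows toward $\Gamma$ than away from it.

**Theorem 3** *Let $\kappa>1$ be arbitrary. For a set of pairs $(x_0,d_0)$ of positive Lebesgue measure, the exact quadratic run of MLSTT+ is infinite and satisfies*
$$C_1\frac{k^{3/2}}{\log k}\le-\log\|g_k\|\le C_2\,k^{3/2}\sqrt{\log k}\tag{17}$$
*for all large $k$, with positive constants depending on the run.*

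*If $\delta<\frac12$, the same holds for $f=\frac12x^TAx$ and $d_0=-g_0$, for a set of pairs $(x_0,\alpha_0)$ of positive measure. Here $\alpha_0$ satisfies (3) and all later line searches are exact.*

*Proof* For a small fixed $\varepsilon_0$, and for $\varepsilon<\varepsilon_0$, define
$$d\mu=\frac{d\psi\,dp}{|I|},\qquad N_\varepsilon=\{0<|I|<\varepsilon\},\qquad G=\{w\in N_{\varepsilon_0}:|1-\rho|\ge\ell^{-4}\}.$$

*Step 1: the measure.* Away from the crossings, $(\xi,\ell)$ are coordinates on each side of each of the four arcs of $\Gamma$. On $\Gamma$ we have $|\partial I/\partial p|=R|t|=(\kappa-1)|\sin\psi\cos\psi|$. Therefore, locally uniformly in $\xi$,
$$d\mu=\frac{1+o(1)}{\kappa-1}\,d\xi\,d\ell\qquad(\ell\to\infty).\tag{18}$$
Near a crossing, the lines $P=0$, $Q=0$ and $|P|=|Q|$ cut out eight sectors. In each, $d\mu\le C\,dr\,d\ell/r$ and $r\ge e^{-\ell/2}$. Consequently,
$$\mu\{M\le\ell\le M+1\}=O(M)\qquad(M\to\infty).\tag{19}$$

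On $N_\varepsilon\setminus G$ we have $|q|\ge\frac12$, so $p=O(|I|)$ and $\big||t|-1\big|\le2\ell^{-4}$. The critical points of $t$ are nondegenerate. So, for each $\ell$, the angle $\psi$ lies in a set of length $O(\ell^{-2})$. Thus $\mu(N_\varepsilon\setminus G)\to0$ as $\varepsilon\to0$.

By (6) and (7), the Jacobian of $\Phi$ with respect to $\mu$ is $J=|1-\rho c/(1-\rho)|$. Since $|\rho c|\le|I|$, we have $|J-1|\le\ell^4e^{-\ell}$ on $G$. By (19), $|J-1|$ is $\mu$-integrable on $G$.

*Step 2: $\Phi$ is injective on $G$.* Suppose that distinct $w,\tilde w\in G$ have the same image, with $|I(\tilde w)|\le|I(w)|$. By (4), they have the same $\psi$, their $q$ values have the same sign, and $|q|\asymp|\tilde q|$. By Rolle's theorem and (7), some state between them has $\rho(1+c)=1$, and hence $|q|\ge\frac12$. So $|q|$ and $|\tilde q|$ are both bounded below. It follows that $p$ and $\tilde p$ are both $O(|I(w)|)$. The equation at the intermediate state then gives $\rho(w)=1+O(|I(w)|)$. This contradicts $w\in G$ when $\varepsilon_0$ is small.

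*Step 3: the flux.* Define the entry and exit sets
$$E=\{w\in G:|I'|<\varepsilon\le|I|\},\qquad B=\{w\in N_\varepsilon:|I'|\ge\varepsilon\}.$$
Put $\hat\ell=\ell-\log(1/\varepsilon)$. Then $E$ is the part of $G$ where $\log|m|<\hat\ell\le0$, and $B$ is the set where $0<\hat\ell\le\log|m|$. By (18) and Fatou's lemma,
$$\liminf_{\varepsilon\to0}\mu(E)\ge\frac1{\kappa-1}\sum\int(\log|m_\pm|)^-\,d\xi,$$
where the sum runs over the four arcs and both signs.

For $r\le\eta$ we have $\log|m|=O(r)$, so this part of $B$ has measure at most $C\int_0^\eta r\,dr/r=O(\eta)$. On the rest of $B$, both $\xi$ and $\hat\ell$ are bounded. Using (18) and then letting $\eta\to0$, we get
$$\limsup_{\varepsilon\to0}\mu(B)\le\frac1{\kappa-1}\sum\int(\log|m_\pm|)^+\,d\xi.$$
All these integrals are finite. By (8),
$$\liminf_{\varepsilon\to0}\big(\mu(E)-\mu(B)\big)\ge\frac2{\kappa-1}\int_{\mathbb R}\log\frac{1+\tau(\xi)^2}{(1-\tau(\xi))^2}\,d\xi>0.\tag{20}$$

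*Step 4: orbits that never leave.* Let $\chi=(1-J)^+$ on $E\cup((G\cap N_\varepsilon)\setminus B)$, and let $\chi=1$ elsewhere. On $E$ we have $|I|\ell^{-4}\le C\varepsilon$, so $\sup_E|I|\to0$ as $\varepsilon\to0$. Step 1 therefore gives
$$\int_{E\cup N_\varepsilon}\chi\,d\mu\le\mu(B)+o(1).$$
By (20), we can fix $\varepsilon$ so that this integral is less than $\mu(E)$, which is finite.

For $w\in E$, put $W_n(w)=\prod_{j<n}(1-\chi(\Phi^jw))$, and let $E_n=\{W_n>0\}$. If $w\in E_n$, then $w,\dots,\Phi^{n-1}w\in G$ and $\Phi w,\dots,\Phi^nw\in N_\varepsilon$. By Step 2, $\Phi^n$ is injective on $E_n$. The sets $\Phi^nE_n$ are pairwise disjoint, since a coincidence would, by injectivity, produce a point of $E\cap N_\varepsilon=\emptyset$. Also, $W_n$ is at most the $\mu$-Jacobian of $\Phi^n$. Hence, for every measurable $\phi\ge0$,
$$\sum_{n\ge0}\int_EW_n\,(\phi\circ\Phi^n)\,d\mu\le\int_{E\cup N_\varepsilon}\phi\,d\mu.\tag{21}$$
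For $\phi=\chi$, the left side telescopes to $\int_E(1-W_\infty)\,d\mu$, where $W_\infty=\lim W_n$. So $W_\infty>0$ on a set of positive measure, and the orbits starting there stay in $G$.

Next take $\phi=(\ell\log\ell)^{-2}$, which is integrable by (19). Since $W_n\ge W_\infty$, (21) shows that
$$\sum_k(\ell_k\log\ell_k)^{-2}<\infty$$
on almost all of these orbits. Thus $I_k\to0$, and at most $CM^2\log^2M$ indices have $\ell_k\le M$. So, for large $k$, at least half of the indices $j\le k$ have $\ell_j\ge\sqrt k/(C\log k)$. Now Lemma 3(b) gives both inequalities in (17).

*Step 5: one inexact step.* Let $\mathcal Y$ be the set of states whose orbits satisfy $0\neq I_k\to0$ and (17). It is forward invariant and has positive measure.

By homogeneity, take $d_0=-g_0=u$ and $\alpha_0=(1+e)/R$, where $t\ne0$. Conditions (3) hold for small $|e|$. We have $g_1=eu+(1+e)tv$ and $z_0=g_1+\|g_1\|u$. Then (1) and (2) give
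$$d_1=\big((1+e)t^2-2e\big)u-(1+2e)tv+O(e^2).$$
At $e=0$, we have $x_1=-(R/\kappa)d_1$ and $u^TAd_1=0$. For small $e$,
$$u^TA\Big(x_1+\frac R\kappa d_1\Big)=e\Big(1-\frac{R^2(2+t^2)}\kappa\Big)+O(e^2).$$
The quantity $R^2(2+t^2)=R^2+\|Au\|^2$ is strictly increasing in $\sin^2\psi$. So the coefficient of $e$ vanishes for at most two values of $\psi\bmod\pi$.

Since $q_1$ is a nonvanishing smooth multiple of $\det(d_1,x_1)$, we get $\partial q_1/\partial e\ne0$ at $e=0$ for all other $\psi$. At $e=0$, the state $w_1$ parametrizes $\Gamma_1$ regularly. Thus $(\psi,e)\mapsto w_1$ is a local diffeomorphism at these points. The images of small neighborhoods form an open set $\mathcal W$ containing all but finitely many points of $\Gamma_1$.

By (11), an orbit in $\mathcal Y$ cannot converge to $\{O_0,O_1\}$. So its limit set contains infinitely many points of $\Gamma_1$, and the orbit enters $\mathcal W$. Hence $\mathcal Y\subset\bigcup_n\Phi^{-n}(\mathcal Y\cap\mathcal W)$. By Lemma 2, $\mathcal Y\cap\mathcal W$ has positive measure, which proves the second assertion. ∎

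## 5 Conclusion

In two variables with accurate line searches, replacing $y_{k-1}$ by $z_{k-1}$ changes the type of convergence. LSTT+ terminates on quadratics and is locally three-step quadratic on smooth uniformly convex functions. For $1<\kappa<3+2\sqrt2$, MLSTT+ typically converges like $\exp(-\Theta(k^{3/2}))$. For every $\kappa>1$, the exponent $3/2$ persists on quadratics for a set of initial data of positive measure. These asymptotic results do not conflict with the experiments of [1], which use inexact line searches and mostly larger dimensions.

We have not determined whether the exponent $3/2$ holds almost everywhere when $\kappa\ge3+2\sqrt2$. In higher dimensions, linear convergence can certainly occur. Indeed, in an exact run of the classical method on a quadratic, $g_k^Tg_{k-1}=0$ for $k\ge2$, and then $g_k^Tz_{k-1}=g_k^Ty_{k-1}$. So the linearly convergent runs of [5, 6] are, after their first step, also runs of MLSTT+.

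## References

1. Tang, C., Li, S., Cui, Z.: Least-squares-based three-term conjugate gradient methods. J. Inequal. Appl. **2020**, Article ID 27 (2020)
2. Wei, Z., Yao, S., Liu, L.: The convergence properties of some new conjugate gradient methods. Appl. Math. Comput. **183**, 1341–1350 (2006)
3. Yao, S., Wei, Z., Huang, H.: A note about WYL's conjugate gradient method and its applications. Appl. Math. Comput. **191**, 381–388 (2007)
4. Cohen, A.I.: Rate of convergence of several conjugate gradient algorithms. SIAM J. Numer. Anal. **9**, 248–259 (1972)
5. Crowder, H.P., Wolfe, P.: Linear convergence of the conjugate gradient method. IBM J. Res. Dev. **16**, 431–433 (1972)
6. Powell, M.J.D.: Some convergence properties of the conjugate gradient method. Math. Program. **11**, 42–49 (1976)
7. Powell, M.J.D.: Restart procedures for the conjugate gradient method. Math. Program. **12**, 241–254 (1977)
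8. Das Gupta, S., Freund, R.M., Sun, X.A., Taylor, A.: Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530 (2023)
9. Akaike, H.: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Stat. Math. **11**, 1–16 (1959)
10. Li, Y., Wang, Q.: Convergence of cyclic steepest descent for quadratics with two distinct eigenvalues. arXiv:2610.15335 (2026)
11. Chirikov, B.V.: A universal instability of many-dimensional oscillator systems. Phys. Rep. **52**, 263–379 (1979)
12. LaSalle, J.P.: The Stability of Dynamical Systems. SIAM, Philadelphia (1976)
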